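# Deciding Expressivity of GNN in Rule Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) that label the query entity are standard tools for knowledge graph (KG) reasoning, and the rules they learn have been described by graded modal logic with one constant. In practice, however, these networks also pass messages along inverse relations. We ask whether one can then tell, from a list of rule structures, if some network learns it. First, we show that the modal description fails: a rule asking for three disjoint chains is learnable, although it lies outside even two-variable logic with counting. Then, we prove that learnability is undecidable for negation-free existential rules with inequalities, and that the required number of layers has no computable bound. Finally, we show that labeling the candidate tail as well removes both obstacles. For this stronger model, learnability reduces to a finite test and the depth is computable.

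## 1 Introduction

A knowledge graph (KG) stores facts as triplets $(u,R,v)$, and KG reasoning answers queries $(h,R,?)$ from the stored facts. Many answers are explained by a rule structure, that is, a small pattern of facts connecting the query entity $h$ to the answer $t$.

NBFNet (Zhu et al., 2021) and RED-GNN (Zhang & Yao, 2022) give $h$ a special initial representation and score $t$ after message passing. Qiu et al. (2024) unify them as Query Labeling (QL) GNN and interpret the label as a logical constant $\mathsf h$. Their Theorem 3.2 identifies the learnable rule formulas with graded modal logic (CML) over this constant. They then examine rule structures one by one, showing that some are learnable and that others need more labels.

In this paper, we ask whether that examination can be automated: *given finitely many rule structures, can we decide whether QL-GNN learns them?* We study the networks as they are run, with an inverse added for every relation. This detail matters, because the labeled entity can now collect counts from its surroundings and send them back. Our contributions are as follows.

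- We show that QL-GNN with inverse relations learns rule structures outside CML. A single structure made of three disjoint chains is learnable but not definable in $\mathrm C^2$, two-variable logic with counting. Earlier separations of GNNs from $\mathrm C^2$ use linear orders, which require negation.
- We prove that it is undecidable whether QL-GNN learns a given finite set of rule structures. The number of layers needed by a learnable set has no computable bound.
- We prove that the problem is decidable, with computable depth, when both ends of the triplet are labeled. The same holds for graph-level prediction.

## 2 A common framework for labeled GNNs

A KG $G$ is a finite set of entities with a set of triplets over a finite relation set $\mathcal R$. Each triplet $(u,R,v)$ gives two *arcs*, $(u,R,v)$ and $(v,R^{-1},u)$. As in Qiu et al. (2024), a layer computes

$$\mathbf e_v^{(j+1)}=\delta\Big(\mathbf e_v^{(j)},\ \phi\big(\{\!\{\psi(\mathbf e_u^{(j)},S): (u,S,v)\text{ is an arc}\}\!\}\big)\Big)\tag{1}$$

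with unrestricted functions $\delta,\phi,\psi$. The initial representation of $v$ records which constants name $v$. QL-GNN has one constant, naming $h$. *Pair Labeling (PL) GNN* has a second one, naming $t$. A network with $L$ layers *learns* a rule if one fixed function of $\mathbf e_t^{(L)}$ gives the truth value of the rule for all $G,h,t$.

**Definition 2.1.** A *rule structure* is an existentially quantified conjunction of atoms $R(\cdot,\cdot)$ and inequalities, with free variable $x$ and constant $\mathsf h$. Its atoms must form a connected graph containing $\mathsf h$ and $x$. A *rule set* is a finite disjunction of rule structures.

Inequalities let a structure require distinct entities, as the quantifier $\exists^{\ge N}$ of CML does.

Let the color $c_0(v)$ be the set of constants naming $v$, and put

$$c_{j+1}(v)=\big(c_j(v),\ \{\!\{(S,c_j(u)):(u,S,v)\text{ is an arc}\}\!\}\big).$$

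We write $G\equiv_jH$ if two labeled KGs have the same multiset of colors $c_j$, and $G\equiv H$ if this holds for all $j$.

**Proposition 2.2.** A rule is learned with $L$ layers if and only if $c_L(t)$ determines its truth value.

This is the usual correspondence with color refinement (Xu et al., 2019; Morris et al., 2019). The representation $\mathbf e_v^{(j)}$ is a function of $c_j(v)$. Conversely, there are countably many colors, so (1) can compute an integer code for $c_j(v)$.

## 3 Expressivity of QL-GNN with inverse relations

### 3.1 Are the learned rule structures still in CML?

**Example.** Consider the rule "$x$ ends an $R_1R_2$-chain from $\mathsf h$, and so does some other entity". Let $n(x)$ count the chains ending at $x$, and let $n$ count all chains. The rule says $0<n(x)<n$. Two layers of summation along inverse relations compute $n$ at $h$, and two layers of maximization deliver it to $x$.

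No CML formula defines this rule, even with inverse relations. Give $h$ exactly $2N$ successors, each with one successor of its own. Let these final entities be all equal in one KG, and split evenly between two entities in another. Counting up to $N$ does not distinguish the two cases.

The example concerns KGs closed under inverses. It does not contradict the CML theorem for one-way message passing on arbitrary KGs, but shows that the theorem does not transfer to the augmented graphs. The gap cannot be closed by adding global counting quantifiers. Let $D_{k,\ell}(\mathsf h,x)$ state that there are $k$ chains

$$R_1(\mathsf h,z_{i,1})\wedge R_2(z_{i,1},z_{i,2})\wedge\dots\wedge R_\ell(z_{i,\ell-1},z_{i,\ell}),\qquad 1\le i\le k,$$

with $z_{1,\ell}=x$ and $z_{i,j}\ne z_{i',j}$ whenever $i\ne i'$.

**Theorem 3.1 (Disjoint chains).** QL-GNN learns $D_{k,\ell}$ for all $k,\ell\ge1$. The rule structure $D_{3,3}$ is not definable in $\mathrm C^2$ with a predicate for $\mathsf h$, and hence not in CML with inverse relations.

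Theorem 3.1 is proved in Appendix D.

### 3.2 Can we tell which rule sets QL-GNN learns?

For arbitrary first-order formulas, undecidability follows easily from Trakhtenbrot's theorem. That argument does not apply to rule sets, whose satisfiability and equivalence are decidable. The answer is nevertheless negative.

**Theorem 3.2 (Undecidability for QL-GNN).** It is undecidable whether QL-GNN learns a given rule set.

**Corollary 3.3.**

1. No computable function of a learnable rule set bounds the least number of layers that learns it.
2. Some rule set is determined by the sequence $c_0(t),c_1(t),\dots$ and yet is not learned with any fixed number of layers.

The proofs are in Appendix B. They use a rule that depends on which of two hub entities is attached to $t$. The network can evaluate the rule once the hubs receive different colors. If the hubs keep the same color for many rounds, many counts in the KG must balance exactly. We arrange for these counts to be the state probabilities of a probabilistic automaton. The hubs are then separated at a bounded depth exactly when the automaton accepts some word with probability above $1/2$.

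## 4 Pair Labeling GNN and a finite test

The construction above relies on the network not knowing which entity is being scored. Labeling $t$ removes this difficulty for every rule set. We derive this from a statement about whole graphs. Subgraphs need not be induced, and they always retain the named entities.

**Theorem 4.1 (Finite test).** Fix $\mathcal R$ and a finite, possibly empty, set of constants. From these and an integer $q$ one can compute $L$ and $s$ with the following property. Let $\mathcal P$ be the class of labeled KGs containing some member of a given list of labeled KGs, each with at most $q$ entities. The following are equivalent:

1. $\mathcal P$ is invariant under $\equiv_L$;
2. $\mathcal P$ is invariant under $\equiv$;
3. $\mathcal P$ does not separate two $\equiv$-equivalent KGs with at most $s$ entities.

**Corollary 4.2 (Decidability for PL-GNN).** It is decidable whether PL-GNN learns a given rule set. If it does, a sufficient number of layers is computable from the rule set.

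Both results are proved in Appendix C. With no constants, Theorem 4.1 also decides whether a GNN with global readout can detect a given finite family of subgraphs.

**Discussion.** The two labeling methods compare as follows on rule sets.

| | QL-GNN | PL-GNN |
|---|---|---|
| Learnability | undecidable | decidable |
| Computable bound on depth | no | yes |
| Invariance at unbounded depth implies learnability | no | yes |
| Message passing runs | one per query | one per candidate |

Thus the cheaper and weaker model is the one whose expressivity cannot be decided.

## 5 Related Works

### 5.1 Expressivity of GNN

Barceló et al. (2020), using a theorem of Otto (2019), identify the first-order classifiers of message passing with graded modal logic. Hauke & Wałęga (2025) show that global readout takes GNNs beyond $\mathrm C^2$, and Funk & Kojelis (2026) achieve this with sum aggregation. Both use linear orders. Our separating rule is a single conjunctive query with inequalities. The use of a named element to simulate global access is the spy-point idea of hybrid logic (Blackburn & Seligman, 1995).

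The closest predecessor of Theorem 4.1 is Arvind et al. (2020), who list the single undirected graphs whose presence as a subgraph is invariant under color refinement. We treat arbitrary finite families with relations and constants, and we also bound the depth. Invariance of subgraph *counts* is characterized by treewidth (Neuen, 2023; Lanzinger & Barceló, 2023), but those criteria do not settle mere presence. Benedikt et al. (2024) study decision problems about a given network, whereas we are given a rule and ask whether any network exists.

### 5.2 Knowledge graph reasoning

Qiu et al. (2024) and Huang et al. (2023) give logical descriptions of query-conditioned GNNs. Labeling both ends of a link is the approach of Teru et al. (2020) and Zhang et al. (2021). Tena Cucala et al. (2023) translate monotonic GNNs into Datalog. Wałęga & Cuenca Grau (2026) obtain tree-shaped rules for monotone classifiers that are invariant under bounded unraveling. That hypothesis is unavailable here, since unraveling duplicates the named entity.

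## 6 Conclusion

With inverse relations, one constant lets a GNN learn rule structures that two-variable logic cannot define, and no algorithm recognizes which rule sets it learns. A second constant at the candidate tail yields an exact finite test and a computable depth. Limitations are discussed in Appendix E.

## References

- V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On Weisfeiler–Leman invariance: subgraph counts and related graph properties. *JCSS*, 2020.
- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.
- M. Benedikt, C.-H. Lu, B. Motik, T. Tan. Decidability of graph neural networks via logical characterizations. *ICALP*, 2024.
- P. Blackburn, J. Seligman. Hybrid languages. *J. Logic, Language and Information*, 1995.
- M. Funk, D. Kojelis. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870, 2026.
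- H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.
- M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. *ESA*, 2014.
- S. Hauke, P. Wałęga. Aggregate-combine-readout GNNs are more expressive than logic $\mathrm C^2$. arXiv:2508.06091, 2025.
- X. Huang, M. Romero, İ. Ceylan, P. Barceló. A theory of link prediction via relational Weisfeiler–Leman on knowledge graphs. *NeurIPS*, 2023.
- M. Lanzinger, P. Barceló. On the power of the Weisfeiler–Leman test for graph motif parameters. arXiv:2309.17053, 2023.
- C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
- D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011, 2023.
- M. Otto. Graded modal logic and counting bisimulation. Preprint, 2019.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
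- H. Qiu, Y. Zhang, Y. Li, Q. Yao. Understanding expressivity of GNN in rule learning. *ICLR*, 2024.
- J. Stallings. Topology of finite graphs. *Inventiones Mathematicae*, 1983.
- D. Tena Cucala, B. Cuenca Grau, B. Motik, E. Kostylev. On the correspondence between monotonic max-sum GNNs and Datalog. *KR*, 2023.
- K. Teru, E. Denis, W. Hamilton. Inductive relation prediction by subgraph reasoning. *ICML*, 2020.
- P. Wałęga, B. Cuenca Grau. Preservation theorems for unravelling-invariant classes. arXiv:2602.01856, 2026.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- M. Zhang, P. Li, Y. Xia, K. Wang, L. Jin. Labeling trick. *NeurIPS*, 2021.
- Y. Zhang, Q. Yao. Knowledge graph reasoning with relational digraph. *WWW*, 2022.
- Z. Zhu, Z. Zhang, L.-P. Xhonneux, J. Tang. Neural Bellman–Ford networks. *NeurIPS*, 2021.

## Appendix A: Basic facts

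The facts in this appendix are standard.

A partition of a KG is *equitable* if it refines $c_0$ and the number of $S$-arcs from an entity to a class depends only on $S$ and the two classes. If $G$ and $H$ have equitable partitions with matching sizes, labels and arc counts, induction on $j$ gives $G\equiv H$.

The color $c_{j+i}(v)$ determines the depth-$i$ tree of non-backtracking walks from $v$, with nodes colored by $c_j$. This follows by induction, deleting at each child the arc back to its parent.

**Lemma A.1.** If $o$ is a named entity, then $c_{j+2r+1}(o)$ determines the $\equiv_j$-class of the subgraph induced by the entities within distance $r$ of $o$.

*Proof.* The color $c_r(v)$ tells whether $v$ is within distance $r$ of $o$, and if so at which distance. Let $i\ge r$ and $d<r$, and suppose we know the multiset of $c_{i+2}$ at distance $d$. It gives the number of arcs from distance $d$ to each class of $c_{i+1}$ at distance $d+1$. All members of that class have the same positive number of arcs back, and their color records this number. Division gives the size of the class.

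Starting at $o$, we obtain the multiset of $c_{j+r}$ on the whole ball. By induction on $j$, the color $c_{j+r}(v)$ determines the $j$-th color of $v$ in the induced subgraph. ∎

Let $K$ be a set of entities of a KG $X$ that contains all named entities. An *$N$-lift of $X$ over $K$* replaces each $z\notin K$ by a fiber $\{z\}\times[N]$. Triplets inside $K$ are kept. A triplet between $K$ and $z$ is copied to every member of the fiber of $z$. A triplet $(z,R,z')$ outside $K$ becomes the triplets $((z,i),R,(z',\pi(i)))$, for a permutation $\pi$ chosen for that triplet. The *trivial* lift uses identity permutations, so it consists of $N$ copies of $X-K$ attached to $K$.

**Lemma A.2.**

1. All $N$-lifts of $X$ over $K$ are $\equiv$-equivalent.
2. For every $q\ge2$, some lift has no cycle of length at most $q$ outside $K$. Loops and parallel triplets count as cycles.
3. Suppose a forest maps homomorphically to $X-K$, with fibers of size at most $q$, and injectively on the arcs leaving each node. Then it embeds in some $q$-lift, compatibly with the projection to $X$.

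*Proof.* For 1, the fibers and the singletons of $K$ form an equitable partition. For 2, the free group on the triplets of $X-K$ is residually finite. Choose a finite quotient in which no nontrivial reduced word of length at most $q$ vanishes, and use it as the fiber, with right multiplications as permutations. For 3, place the nodes injectively in their fibers. The edges above each triplet form a partial injection, which extends to a permutation (Stallings, 1983). ∎

## Appendix B: Proof of Theorem 3.2

A *simple probabilistic automaton* has a finite state set $I$, an initial state $i_0$, accepting states $I_+\subseteq I$, an alphabet $\Sigma$, and a map $\tau:I\times\Sigma\times\{\pm1\}\to I$. On letter $a$ it moves from $i$ to $\tau(i,a,\xi)$, where $\xi$ is a fresh fair coin. We use the following result: *it is undecidable whether such an automaton accepts some word with probability greater than $1/2$* (Paz, 1971; in this form, Gimbert & Oualhadj, 2010).

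### B.1 From automata to balance systems

A *balance system* consists of finite sets $Q$ of states and $A$ of directions, relations $E_a\subseteq Q^2$ for $a\in A$, and finitely many tests $\theta_j:Q\to\{-1,0,1\}$, $j\in J$.

Let $T_r$ be the set of reduced words of length at most $r$ in the free group on $A$. A map $f:T_r\to Q$ is *legal* if $(f(g),f(ga))\in E_a$ whenever $a\in A$ and $g,ga\in T_r$. A *solution of radius $r$* is a probability distribution on legal maps such that

$$\mathbb E\,\theta_j(f(g))=0\qquad\text{for all }j\in J,\ g\in T_r.$$

This is a rational linear program. Its feasibility is decidable, and if it is feasible it has a rational solution.

Given an automaton, put $s_0=i_0$ and take two new symbols $s_1,s_2$. A state of our system is a triple $(i,\xi,\zeta)$ with *kind* $i\in I\cup\{s_1,s_2\}$, coin $\xi\in\{\pm1\}$ and slack $\zeta\in\{0,1\}$. The directions are $A=\Sigma\cup\{e_0,e_1,e_2\}$. A pair $((i,\xi,\zeta),(i',\xi',\zeta'))$ belongs to

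- $E_a$, for $a\in\Sigma$, if $i\in\{s_1,s_2\}$ or $i'=\tau(i,a,\xi)$;
- $E_{e_n}$ if $i=s_n$ or $i'=s_n$.

For each $i\in I$ there is a test equal to $\xi$ on states of kind $i$ and to $0$ elsewhere. One more test equals $1$ on kinds in $I_+$ and $-\zeta$ elsewhere.

**Lemma B.1.** This system has solutions of every radius if and only if no word is accepted with probability greater than $1/2$.

*Proof.* Suppose solutions of every radius exist. By compactness, they can be chosen compatible under restriction. Let $p_g$ be the distribution of the kind at $g$, and put $m_n=\inf_gp_g(s_n)$ and $M_n=\sup_gp_g(s_n)$.

Legality gives $p_g(s_n)+p_{ge_n}(s_n)\ge1$, so $M_n\ge1-m_n$. If $\{n,n',n''\}=\{0,1,2\}$, then

$$m_{n'}+m_{n''}\le1-M_n\le m_n.$$

Summing these three inequalities gives $m_0=m_1=m_2=0$. Hence

$$\inf_gp_g(i_0)=0,\qquad\sup_gp_g(i_0)=1.\tag{2}$$

The coin tests make $\xi$ fair conditional on each kind in $I$. So if $P_a$ is the transition matrix of letter $a$, then $p_{ga}(i')\ge\sum_{i\in I}p_g(i)P_a(i,i')$ for $i'\in I$. It follows that $p_{gw}(I_+)\ge p_g(i_0)\Pr[w\text{ is accepted}]$ for every word $w$. The last test gives $p_{gw}(I_+)\le1/2$. By (2), no word is accepted with probability above $1/2$.

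Conversely, suppose no word is accepted with probability above $1/2$. Let $\mathcal D$ consist of the distributions that the automaton reaches on words, including the empty word, and the point masses at $s_1$ and $s_2$. Extend each $p\in\mathcal D$ by an independent fair coin and an independent slack of mean $p(I_+)/(1-p(I_+))\le1$. All tests then have mean zero.

We sample $f$ outward from the root of $T_r$, starting with kind $i_0$. Suppose the kind at the current position has distribution $p\in\mathcal D$.

- Along a letter $a$, when $p$ is supported on $I$, the next kind is $\tau(i,a,\xi)$.
- Along a letter when $p$ is not supported on $I$, and along every inverse letter, the next kind is $s_1$.
- Along $e_n^{\pm1}$, the next kind is $s_n$.

The new kind again has a distribution in $\mathcal D$, and we draw its coin and slack afresh. The result is a solution of radius $r$. ∎

### B.2 From balance systems to rule sets

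Take $J$ and $Q$ to be disjoint, and let $\mathcal I=\{0\}\cup((J\cup Q)\times\{1,2\})$. For $b\in\{\pm1\}^{\mathcal I}$ and $n\in J\cup Q$, put $\Delta_n(b)=(b_{n,1}-b_{n,2})/2$.

- The vector $b$ is *special* if $b_0=1$ and every $\Delta_n(b)$ is zero.
- It *encodes* $\sigma\in Q$ if $\Delta_j(b)=\theta_j(\sigma)$ for all $j\in J$, and $\sigma$ is the only member of $Q$ with $\Delta_\sigma(b)\ne0$.

A vector encodes at most one state, and a special vector encodes none.

The relations are $\mathrm{Cell}$, $\mathrm{Hub}$, the directions $a\in A$, and $B_k$ for $k\in\mathcal I$. Call $y$ a *cell* if $\mathrm{Cell}(h,y)$ holds, and a *hub* if $\mathrm{Hub}(h,y)$ holds. A *$k$-hub* of a cell $y$ is a hub $z$ with $B_k(y,z)$. For $d\in A\cup A^{-1}$, a *$d$-neighbor* of $y$ is a cell $y'$ with an arc $(y,d,y')$. A cell is *complete* if it has a $k$-hub for every $k$.

Let $\varphi_0(y)$ say that $y$ is a complete cell. Let $\varphi_{n+1}(y)$ say that $\varphi_0(y)$ holds and that, for every $d$, some $d$-neighbor of $y$ satisfies $\varphi_n$.

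The rule $\Phi(\mathsf h,x)$ holds at $t$ if $\varphi_2(t)$ holds and at least one of five *defects* is present. The first two are:

1. There are three distinct hubs.
2. Some cell has two distinct $k$-hubs for some $k$, or two distinct $d$-neighbors for some $d$.

In their absence, let $u$ be the $0$-hub of $t$. Give each complete cell $y$ a vector $b(y)$, where $b_k(y)=1$ if its $k$-hub is $u$ and $b_k(y)=-1$ otherwise. A complete cell is called special, or is said to encode a state, if its vector does. The other defects are:

3. Some complete cell is not special and encodes no state.
4. The cell $t$ is not special, or there are three special cells, or a special cell has a complete neighbor that is not special.
5. For some $a\in A$, a cell and its $a$-neighbor encode a pair outside $E_a$.

The statement "$y$ has vector $b$" is existential: it chooses the hubs of $y$ and states which of them equal $u$ and which differ from $u$. These witnesses are unique unless defect 2 is present, in which case $\Phi$ is already decided by $\varphi_2$. So $\Phi$ can be written as a finite disjunction of existential conjunctions of atoms and inequalities. All variables are connected through $\mathsf h$, so $\Phi$ is a rule set. It is computable from the system.

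Call $(G,h,t)$ *clean* if $\varphi_2(t)$ holds and there is no defect.

**Lemma B.2.** For every $r$ there is $m$ such that, if a clean instance has two hubs with the same color $c_m$, then the system has a solution of radius $r$.

*Proof.* Let the hubs be $u$ and $v$. By $\varphi_2(t)$ and defect 4, the neighbors of $t$ are special, and each has a special neighbor in every direction. There are at most two special cells. Hence $t$ and its neighbors form a set of complete cells closed under all directions, and $t$ satisfies every $\varphi_n$.

Let $X$ be the set of cells satisfying $\varphi_r$. For $y\in X$ and $g\in T_r$, following $g$ from $y$ leads to a unique complete cell $yg$. The map $y\mapsto yg$ is injective, since inverse directions also have unique neighbors. Membership in $Xg$ is tested by walking back along $g^{-1}$ and checking $\varphi_r$. So $Xg$ is a union of classes of $c_{m-1}$, for some $m$ depending only on $r$.

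If $c_m(u)=c_m(v)$, the two hubs have equally many $B_k$-predecessors in $Xg$. Thus

$$\sum_{y\in X}b_k(yg)=0\qquad\text{for all }k\in\mathcal I,\ g\in T_r.\tag{3}$$

Special cells have $b_0=1$, and $t\in X$. By (3), the set $X'$ of non-special cells in $X$ is nonempty.

By defect 4, $yg$ is special exactly when $y$ is. By defects 3 and 5, every $y\in X'$ gives a legal map sending $g$ to the state encoded at $yg$. Subtract (3) for $(j,2)$ from (3) for $(j,1)$. Special cells contribute zero, so $\theta_j$ sums to zero over $X'g$. The uniform distribution on $X'$ is therefore a solution. ∎

**Lemma B.3.** Let $m\ge2$. Suppose $(G,h,t)$ is clean and $u$ is its only hub of color $c_m(u)$. Then every instance $(H,h',t')$ with $c_{m+4}(t')=c_{m+4}(t)$ is clean.

*Proof.* The color of $t$ determines $\varphi_2(t)$. It also determines $c_{m+3}(h)$, and hence the multisets of $c_{m+2}$ on cells and on hubs. So $H$ has neither defect 1 nor defect 2, and the $0$-hub of $t'$ is its only hub of color $c_m(u)$. In both KGs, the vector of a cell can now be read from $c_{m+1}$ in the same way. Defects 3–5 can therefore be read from $c_{m+2}$ on the cells and at the tail. ∎

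**Lemma B.4.** If the system has a solution of radius $L$, no QL-GNN with $L$ layers learns $\Phi$.

*Proof.* A rational solution gives a nonempty list $f_1,\dots,f_N$ of legal maps on $T_L$ with $\sum_i\theta_j(f_i(g))=0$ for all $j,g$. We build $G$ from $h$, two hubs $u,v$, and the following complete cells.

For each $i$, take two copies of $T_L$, with a triplet $(g,a,ga)$ whenever both ends lie in $T_L$. In the first copy, give position $g$ a vector that encodes $f_i(g)$ and has $b_0=1$. In the second copy, negate all coordinates of this vector except the pairs $j\in J$ with $\Delta_j\ne0$. The new vector encodes the same state. At each position, every coordinate sums to zero over the $2N$ copies. Now change $b_0$ from $1$ to $-1$ at the root of one first copy.

Add two cells $t,\bar t$, each with a loop for every $a\in A$. All coordinates of $t$ are $1$. For $\bar t$, coordinate $0$ is $1$ and the others are $-1$. Realize the vectors by $B_k$-triplets to $u$ for $1$ and to $v$ for $-1$. The instance $(G,h,t)$ is clean, so $\Phi$ is false.

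Let $c_j^\circ$ denote colors computed on the cells using direction triplets only. For $j\le L$, all copies of one position have the same color $c_j^\circ$, and the roots share their color with $t$ and $\bar t$. Every coordinate sums to zero over the roots together with $t,\bar t$. Hence every coordinate sums to zero on each class of $c_j^\circ$.

Induction on $j\le L$ now shows that $c_j(u)=c_j(v)$ and that $c_j$ is constant on each class of $c_j^\circ$. Indeed, for every $k$, each hub receives $B_k$ from exactly half of each class. Apart from its direction arcs, each cell sees only $h$ and one hub for each $k$. In particular, $c_L(t)=c_L(\bar t)$.

Choose $k\ne0$. Obtain $H$ by replacing $B_k(t,u)$ and $B_k(\bar t,v)$ with $B_k(t,v)$ and $B_k(\bar t,u)$. The exchanged endpoints have equal colors, so by induction no color $c_j$ with $j\le L$ changes. In $H$, the cell $t$ still satisfies $\varphi_2$ but is not special, so $\Phi$ is true. Proposition 2.2 finishes the proof. ∎

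*Proof of Theorem 3.2.* Suppose the system has no solution of some radius. By Lemmas B.2 and B.3, there is $m$ such that $c_{m+4}(t)$ determines cleanliness. Since $\Phi$ says that $\varphi_2(t)$ holds and the instance is not clean, $\Phi$ is learnable. If solutions of every radius exist, Lemma B.4 shows that $\Phi$ is not learnable. By Lemma B.1, $\Phi$ is learnable exactly when the automaton accepts some word with probability above $1/2$. ∎

*Proof of Corollary 3.3.* Suppose a computable function gave a bound $L(\Phi)$. Test for a solution of radius $L(\Phi)$. If there is none, $\Phi$ is learnable. If there is one, Lemma B.4 excludes $L(\Phi)$ layers, so $\Phi$ is not learnable. This would decide the automaton problem.

For the second claim, take an automaton with no accepting state, so that $\Phi$ is not learnable. Suppose a clean instance had two hubs with equal colors at all depths. Repeat the proof of Lemma B.2 with $X$ the set of cells satisfying every $\varphi_n$. As the KG is finite, this is the set satisfying $\varphi_r$ for large $r$. Each direction permutes $X'$, so we obtain compatible solutions with $p_g$ independent of $g$. This contradicts (2). Hence Lemma B.3 applies to every clean instance, with $m$ depending on the instance. So the full color sequence determines $\Phi$. ∎

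## Appendix C: Proof of Theorem 4.1

Only the implication $3\Rightarrow1$ needs proof. Assume $q\ge2$. Throughout, *bounded* means bounded by a computable function of $q$, $\mathcal R$ and the number of constants.

Let $G\equiv_LH$, where $L$ exceeds all the bounded depths used below. A union of color classes in $G$ corresponds to a set of the same size in $H$, and we use one letter for both. We shall isolate a small set $K$, reduce a witness in $G$ to trees attached to $K$, and move these trees to $H$.

### C.1 Tree patterns

Let $\mathcal C$ be a partition of a set $K$ into color classes. A *pattern* is a tree with directed, relation-labeled edges. It has between $1$ and $q$ *inner nodes*, which form a subtree. Its other nodes are leaves called *ports*, each labeled by a class of $\mathcal C$. We allow at most $p=|\mathcal R|q^2$ ports.

For $W\supseteq K$, a *match avoiding $W$* is a homomorphism from the pattern that sends ports into their classes, sends inner nodes outside $W$, and is injective on the arcs leaving each inner node. Its *tuple* lists the images of the ports.

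Matches are embeddings into trees of non-backtracking walks. Hence, if $W$ and the classes of $\mathcal C$ are unions of $c_j$-classes, the number of matches sending a given node to $v$ depends only on $c_{j+q+1}(v)$. The dependence is the same in $G$ and $H$.

**Lemma C.1.** Let $K$ be a union of $c_j$-classes with $|K|\le k$, and let $\eta>0$ be rational. There are a partition $\mathcal C$ of $K$ into color classes and a union of color classes $W\supseteq K$ such that:

1. $\mathcal C$ is equitable on $G[K]$ and $H[K]$, with the same parameters.
2. If a pattern has a match in $G$ avoiding $W$, there is a distribution on its matches in $H$ avoiding $K$ under which every port is uniform on its class, and every entity outside $K$ is used with probability at most $\eta$.

The size of $W$ and the depths used are bounded computably in terms of $j,k,\eta,q,\mathcal R$.

*Proof.* Put $m=\lceil2q/\eta\rceil$ and $D=m(q+1)$. The partition of $K$ by colors can be refined properly fewer than $k+1$ times. So for some $i$ with $j\le i\le j+kD$, the colors $c_i$ and $c_{i+D}$ induce the same partition of $K$. Take it as $\mathcal C$. This gives claim 1.

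For each pattern, start with $W_0=K$ and perform rounds $r=0,\dots,m-1$. If no match avoids $W_r$, put $W_{r+1}=W_r$. Otherwise, let $\mu_r$ be uniform on the matches avoiding $W_r$. The *load* of an entity is the expected number of inner nodes sent to it. Obtain $W_{r+1}$ by adding all entities of load greater than $\eta/2$.

Each round adds at most $2q/\eta$ entities. By induction, $W_r$ is the same union of $c_{i+r(q+1)}$-classes in $G$ and in $H$. Let $W$ be the union of the sets $W_m$ over all patterns.

If a pattern has a match in $G$ avoiding $W$, all its distributions $\mu_r$ exist in both KGs. Take their average in $H$. An entity has load above $\eta/2$ in at most one round, since it is avoided afterward. Its average load is therefore at most $\eta/2+q/m\le\eta$. The probability that a port goes to $w\in K$ depends only on $c_{i+D}(w)$, so it is constant on the class. ∎

Put $\beta=q^{q+3}$. For a fixed pattern, call a tuple *rich* if, for every set $Y$ of at most $\beta$ entities of $H-K$, some match in $H$ with that tuple avoids $K\cup Y$.

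**Lemma C.2.** From $k\ge1$, $q$ and $\mathcal R$ one can compute $\eta>0$ and an integer $n\ge1$ with the following property. Every pattern covered by claim 2 of Lemma C.1 has a distribution on rich tuples under which all ports are uniform and all probabilities are multiples of $1/n$.

*Proof.* For a pattern and a nonempty set $T$ of tuples, minimize over distributions on $T$ the largest deviation of a port probability from uniform. Up to renaming, there are finitely many such rational linear programs with $|K|\le k$. Compute a rational $\varepsilon\in(0,1)$ below all their positive optima. For each program with optimum zero, compute a rational optimal solution, and let $n$ be a common denominator.

Set $\eta=\varepsilon/(\beta k^p)$. Under the distribution of Lemma C.1, a tuple that is not rich has probability at most $\beta\eta$. There are at most $k^p$ tuples, so these have total probability at most $\varepsilon$. Conditioning on richness changes each port probability by at most $\varepsilon$. The program for the set of rich tuples thus has optimum at most $\varepsilon$, and so has optimum zero. ∎

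### C.2 Transferring a witness

Let $K_0$ be the set of named entities. For $r=0,\dots,q$, obtain $K_{r+1}$ as the set $W$ of Lemma C.1 applied to $K_r$, with $\eta$ from Lemma C.2. All sizes and depths are bounded, which fixes $L$.

Suppose $G\in\mathcal P$, and choose a subgraph $F\in\mathcal P$ with at most $q$ entities. It misses one of the $q+1$ sets $K_{r+1}\setminus K_r$. Fix this $r$, and write $K=K_r$ and $W=K_{r+1}$. We show $H\in\mathcal P$ by applying condition 3 to three pairs of KGs of bounded size. Their size bound defines $s$.

**Step 1: remove cycles.** By Lemma A.2, $F\cup G[K]$ has a lift over $K$ with no cycle of length at most $q$ outside $K$. There are only boundedly many possibilities for $F\cup G[K]$, and a lift can be found by search, so its size is bounded. The trivial lift of the same degree contains $F$. By condition 3, our lift belongs to $\mathcal P$.

It therefore has a subgraph $F_1\in\mathcal P$ with at most $q$ entities, and $F_1-K$ is a forest. Each component of this forest, with its edges to $K$, gives a pattern $\tau_i$ and a tuple $\kappa_i$. Projection to $F$ is a match of $\tau_i$ in $G$ avoiding $W$. Let $\nu_i$ be the distribution on rich tuples supplied by Lemma C.2.

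**Step 2: move the attachments.** To *attach* a pattern along a tuple, add fresh copies of its inner nodes and identify its ports with the entries of the tuple. Let $\Gamma$ be the group of permutations of $K$ in $G$ that preserve each class of $\mathcal C$. Define two KGs of bounded size:

- $X$ is $G[K]$ with $n$ copies of $\tau_i$ attached along $\pi\circ\kappa_i$, for every $i$ and $\pi\in\Gamma$.
- $X'$ is $H[K]$ with $n|\Gamma|\nu_i(\kappa)$ copies of $\tau_i$ attached along $\kappa$, for every $i$ and rich $\kappa$.

No two edges of a copy collapse, because each tuple comes from a match, possibly followed by a permutation.

In both KGs there are $n|\Gamma|$ copies of each $\tau_i$. Every entity in a class $C$ receives each port labeled $C$ exactly $n|\Gamma|/|C|$ times. Take the classes of $\mathcal C$ and, for each inner node of each $\tau_i$, the set of its copies. These form equitable partitions with the same parameters, so $X\equiv X'$. Since $X$ contains $F_1$, condition 3 gives $X'\in\mathcal P$.

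**Step 3: realize the trees in $H$.** Choose a subgraph $F_2\in\mathcal P$ of $X'$ with at most $q$ entities. It meets at most $q$ attached copies. For each of them, choose $q^{q+1}$ matches in $H$ with its tuple, so that all the chosen matches are disjoint outside $K$. Richness permits a greedy choice, since at most $\beta$ entities outside $K$ are used in total.

There are at most $q^q$ ways to identify inner nodes with one another. So for each copy, $q$ of its matches make the same identifications, and their images are isomorphic over $K$. Let $Z$ be $H[K]$ together with one such image for each copy. Then $H$ contains the trivial $q$-lift of $Z$ over $K$. By part 3 of Lemma A.2, another $q$-lift contains all the selected copies, and hence contains $F_2$. Condition 3 puts the trivial lift in $\mathcal P$. Therefore $H\in\mathcal P$.

Exchanging $G$ and $H$ completes the proof of Theorem 4.1. ∎

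*Proof of Corollary 4.2.* Let $q$ bound the number of terms in each structure of the rule set. With $h$ and $t$ named, the KGs satisfying the rule form a class $\mathcal P$ as in Theorem 4.1. Condition 3 can be checked by finite enumeration.

If it fails, two KGs disagree on the rule although their named tails have equal colors at all depths. Then no PL-GNN learns the rule.

Suppose it holds. By connectedness, the rule depends only on the ball of radius $q$ around $t$, and it is false if $h$ lies outside that ball. By Lemma A.1 and condition 1, its truth value is determined by $c_{L+2q+1}(t)$. Proposition 2.2 gives the network. ∎

## Appendix D: Proof of Theorem 3.1

**Learnability.** Form a layered flow network with source $h$ and a node $(v,j)$ of capacity one for each entity $v$ and each $1\le j\le\ell$. The $R_j$-triplets connect layer $j-1$ to layer $j$, and the last layer feeds a sink. Integral flows correspond to families of chains that are disjoint at each position.

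The rule $D_{k,\ell}(\mathsf h,t)$ holds exactly when some chain ends at $t$ and the maximum flow is at least $k$. To see this, start with one chain to $t$ and augment. An augmenting path never decreases the flow on an edge into the sink, so $t$ remains an endpoint.

With $h$ named, the maximum flow is invariant under $\equiv$. We use the averaging argument for linear programs and color refinement (Grohe et al., 2014). Let $G\equiv H$, and take their common stable coloring. Within each layer, average a flow of $G$ over the edges with the same endpoint colors. The inflow and outflow at a node become the averages over its class, so conservation, capacities and total value are preserved. The averaged flow depends only on colors and therefore defines a flow of the same value in $H$.

The condition that the flow is at least $k$ is witnessed by a subgraph with at most $k\ell+1$ entities within distance $\ell$ of $h$. By Theorem 4.1 and Lemma A.1, it is determined by $c_m(h)$ for some fixed $m$. The color $c_{m+\ell}(t)$ tells whether a chain ends at $t$, and in that case it determines $c_m(h)$. So QL-GNN learns $D_{k,\ell}$.

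**Undefinability.** Fix $N\ge2$. Take entities $h,y_0,\dots,y_N,w_0,\dots,w_N$, with $R_1(h,y_i)$ for all $i$. A *bundle* on $(y,w)$ consists of $N$ new entities $z$, each with $R_2(y,z)$ and $R_3(z,w)$. Define two KGs:

- $G$ has bundles on $(y_0,w_i)$ and $(y_i,w_0)$ for $1\le i\le N$.
- $H$ has bundles on $(y_i,w_i)$ for $0\le i\le N$.

Every chain in $G$ meets $y_0$ or $w_0$. Thus $D_{3,3}$ is false at $w_0$ in $G$, while it is true at $w_0$ in $H$.

Divide the entities into four sorts: $h$, the $y$'s, the $z$'s and the $w$'s. In both KGs, each $z$ has exactly one neighbor among the $y$'s and one among the $w$'s. Each $y$ and each $w$ has at least $N$ neighbors and at least $N$ non-neighbors among the $z$'s. Each sort other than $h$ has at least $N+1$ members.

Consequently, the number of partners of an entity with a given sort and atomic relationship, capped at $N$, depends only on the sort of that entity and is the same in both KGs. By induction, a $\mathrm C^2$ formula with counting thresholds at most $N$ has a truth value that depends only on the sorts and atomic relationship of its arguments. It therefore agrees at $w_0$ in $G$ and $H$. Since $N$ is arbitrary, no $\mathrm C^2$ formula defines $D_{3,3}$. ∎

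## Appendix E: Limitations

Our results concern exact expressivity on all KGs, and we make no claim about training. The positive statements use the unrestricted functions of framework (1). The depth lower bounds apply to every special case of (1), but we do not prove undecidability for a restricted architecture such as ReLU networks with sum aggregation. The bounds in Theorem 4.1 are computable but far too large for practical use. Finally, Theorem 3.2 uses a disjunction of rule structures, and the case of a single structure remains open.
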